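# Convergent and Differentiable Loopy Belief Propagation up to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional random field can serve as the last layer of a neural network only if its marginal estimator converges and can be differentiated. For loopy belief propagation with maximum degree $\Delta$, edge strength $\theta$ and arbitrary biases, the known guarantees rest on contraction and stop at $(\Delta-1)\theta=1$. This paper proves that undamped vertex-by-vertex updates converge whenever $(\Delta+4)\theta^2\le 1$ and, for all sufficiently large $\Delta$, whenever $(\Delta-1)\theta^2<1$. The graph, the number of labels, the biases and the initial messages are arbitrary, and the second threshold is optimal. Fully parallel updates converge to an orbit of period at most two, and we characterise when they converge linearly to a unique fixed point. Generically, the limit of the vertex-by-vertex updates is reached linearly and can be differentiated without storing the iterates.

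## I. Introduction

Many labelling problems in imaging are described by a distribution of the form
$$P[u]\propto\prod_x e^{\psi_x(u_x)}\prod_{e=\{x,y\}}p_{xy}(u_x,u_y),$$
where each vertex $x$ of a graph takes a label $u_x$ from a finite set $\mathcal L$. The *bias terms* $\psi_x$ carry the evidence and the positive matrices $p_e=p_{xy}=p_{yx}^{\mathsf T}$ carry the regularisation. The marginals are usually estimated by loopy belief propagation (LBP). When a network produces the biases, a useful guarantee for LBP has to hold for all of them.

Such guarantees are expressed through the Birkhoff coefficient of each edge,
$$\theta_e=\tanh\left(\tfrac14\ln\Gamma_e\right),\qquad \Gamma_e=\max_{L_1,\dots,L_4}\frac{p_e(L_1,L_3)\,p_e(L_2,L_4)}{p_e(L_1,L_4)\,p_e(L_2,L_3)}.$$
The quotients in this maximum are the *cross-ratios* of $p_e$. Let $\theta=\max_e\theta_e$, $\Gamma=\max_e\Gamma_e$ and $W_e=\ln(\max p_e/\min p_e)$, and let $\Delta$ be the maximum degree. We always have $\ln\Gamma_e\le 2W_e$. Equality holds for the binary, Potts and hierarchical models of Baxter [1], so there $\theta_e=\tanh(W_e/2)$.

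Baxter shows that a contractive iteration converges linearly to a unique fixed point, which can be differentiated in constant memory. For multi-label LBP this gives the constraint $2(\Delta-1)\tanh(W_e/4)<1$. The strongest general bias-independent criterion we know is that of Mooij and Kappen [2] (see also [3], [4]): the non-backtracking matrix weighted by the $\theta_e$ should have spectral radius below one. On a regular graph with equal strengths it reads $(\Delta-1)\theta<1$. Contraction cannot go further in terms of $\Delta$ and $\theta$, because multiple fixed points then appear.

Results beyond that point have needed special structure or a different algorithm. Dembo and Montanari [5] and Koehler [6] treat binary ferromagnets whose biases all favour the same label, started from suitable messages. Bolthausen [7] treats a related iteration with random dense couplings. Double-loop methods [8] converge, but replace the LBP update.

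### A. Contributions

We replace contraction by a Lyapunov function. This raises the admissible strength from order $1/\Delta$ to order $1/\sqrt\Delta$, with a matching counterexample. The resulting threshold $(\Delta-1)\theta^2=1$ is the Kesten–Stigum threshold [9]. It has a linear precursor in the theorem of Kotani and Sunada [10] that non-real eigenvalues of the non-backtracking matrix have modulus at most $\sqrt{\Delta-1}$.

We then extend constant-memory differentiation to the new range. Lastly, we give an explicit condition under which fully parallel LBP has all the properties obtained in [1]. It covers Potts models whose Mooij–Kappen spectral radius is arbitrarily large.

## II. Convergence and differentiability beyond contraction

The graph is finite and simple, without isolated vertices, and $d_x=|\mathcal N(x)|$. We scale each $p_e$ to have largest entry 1 and exclude the trivial case $\theta=0$. Logarithmic messages $R_{y\to x}\in\mathbb R^{\mathcal L}$ are taken modulo additive constants. With $H_x=\psi_x+\sum_yR_{y\to x}$, the LBP map is
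$$f(R)_{y\to x}(L)=\ln\sum_{L'}p_{xy}(L,L')\operatorname{softmax}(H_y-R_{x\to y})(L').\tag{1}$$
The estimated vertex and edge marginals are
$$b_x=\frac{e^{H_x}}{Z_x},\qquad \pi_{xy}(L,L')=\frac{p_{xy}(L,L')\,e^{(H_x-R_{y\to x})(L)+(H_y-R_{x\to y})(L')}}{Z_{xy}},$$
where $Z_x$ and $Z_{xy}$ normalise. The marginal of $\pi_{xy}$ at $x$ is
$$\pi^x_{xy}\propto b_x\exp\left(f(R)_{y\to x}-R_{y\to x}\right).\tag{2}$$
Hence, with $D$ denoting Kullback–Leibler divergence, the residual
$$\operatorname{Res}(R)=\sum_x\sum_{y\in\mathcal N(x)}D(b_x\|\pi^x_{xy})$$
vanishes exactly at the fixed points of $f$.

*Parallel LBP* iterates $f$. An *update at $x$* applies (1) only to the messages entering $x$, and a *sweep* updates every vertex once, in an arbitrary fixed order. A sweep overwrites each message once, so it has the same fixed points as $f$. Non-adjacent vertices can be updated simultaneously. A checkerboard sweep of a 4- or 6-connected lattice therefore takes two parallel steps.

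The first theorem concerns the forward pass.

**Theorem II.1.** *There is an absolute constant $\Delta_0$ with the following property. Suppose that one of these constraints holds:*

- **(C1)** $(\Delta+4)\theta^2\le1$;
- **(C2)** $\Delta\ge\Delta_0$ *and* $(\Delta-1)\theta^2<1$;
- **(C3)** $\theta<1/3$ *and* $\kappa_0:=\max_x\sum_{e\ni x}\theta_e^2/(1-3\theta_e)^2<1$.

*Then the following hold for all biases and all initial messages.*

*(a) The messages $R^n$ after $n$ sweeps converge to a fixed point of LBP. Moreover,*
$$\sum_{n\ge2}\operatorname{Res}(R^n)\le\frac{9}{1-\kappa}\sum_eW_e,$$
*where $\kappa<1$ depends only on $\Delta$, on $(\Delta,\theta)$, or on $\kappa_0$, respectively.*

*(b) The even iterates and the odd iterates of parallel LBP both converge.*

Thus, for bounded $W_e$, the number of sweeps needed to reach a given residual per edge does not depend on the size of the graph, the number of labels or the biases.

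*Proof.* Consider the Bethe functional in message form [11],
$$\Phi(R)=\sum_eZ'_e-\sum_x(d_x-1)\ln Z_x,\qquad Z'_e:=\ln Z_e.$$
It is analytic and is unchanged by adding constants to messages. Direct calculation gives
$$\frac{\partial\Phi}{\partial R_{y\to x}}=\sum_{z\in\mathcal N(x)\setminus\{y\}}(\pi^x_{xz}-b_x).\tag{3}$$
After one sweep, the representatives (1) take values in $[-W_e,0]$. Since
$$\Phi=\sum_x\ln Z_x+\sum_{e=\{x,y\}}\ln\mathbf E_{b_x\otimes b_y}\left[p_{xy}e^{-R_{y\to x}-R_{x\to y}}\right],$$
the values of $\Phi$ then remain in an interval of length $5\sum_eW_e$.

An update can decrease $\Phi$. We compensate with a *charge* $c_e$ on each edge, reset whenever one of its endpoints is updated. Section II-A constructs charges with three properties.

1. From the second sweep on, each new charge is a smooth function of the messages before the update, and vanishes at fixed points. It is at least the contribution of its edge to $\operatorname{Res}$.
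2. The total charge after two sweeps is at most $4\sum_eW_e$.
3. For constants $\alpha\in(0,1]$ and $\kappa<1$, every update at a vertex $x$ from the third sweep on satisfies
$$\sum_{e\ni x}c_e^{\rm new}\le\alpha\left(\Phi^{\rm new}-\Phi^{\rm old}\right)+\kappa\sum_{e\ni x}c_e^{\rm old}.\tag{4}$$

For $n\ge2$, let $\mathcal C_n$ be the total charge after $n$ sweeps and put $V_n=\alpha\Phi(R^n)-\mathcal C_n$. Let $G_n$ be the sum of all charges overwritten during sweep $n+1$. Then
$$V_{n+1}-V_n\ge(1-\kappa)G_n,\qquad G_n\ge\mathcal C_n\ge\operatorname{Res}(R^n).\tag{5}$$
Summing gives the bound in (a).

It remains to prove that the messages converge, for which we use the standard Łojasiewicz argument [12]. Here $\lesssim$ hides constants that depend on the model. The beliefs are bounded away from zero, so (2), (3) and Pinsker's inequality give
$$|R^{n+1}-R^n|^2\lesssim G_n,\qquad|\nabla\Phi(R^n)|^2\lesssim G_n.\tag{6}$$
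By (5), $G_n\to0$, the values $\Phi(R^n)$ tend to some $\Phi_*$, and $\delta_n=\alpha\Phi_*-V_n$ decreases to zero.

The Łojasiewicz inequality states that an analytic function satisfies $|\Phi-\Phi(R')|^\beta\lesssim|\nabla\Phi|$ near any point $R'$, for some $\beta\in[1/2,1)$. Cover the compact set of accumulation points of $(R^n)$ by finitely many such neighbourhoods and take the largest $\beta$. For large $n$,
$$\delta_n^\beta\lesssim|\Phi(R^n)-\Phi_*|^\beta+\mathcal C_n^\beta\lesssim\sqrt{G_n}.$$
If some $\delta_n$ is zero, the sequence is stationary from then on. Otherwise, concavity gives
$$\delta_n^{1-\beta}-\delta_{n+1}^{1-\beta}\ge(1-\beta)\delta_n^{-\beta}(\delta_n-\delta_{n+1})\gtrsim\sqrt{G_n}\gtrsim|R^{n+1}-R^n|.$$
So $(R^n)$ has finite length. Its limit is a fixed point by continuity.

For (b), take the bipartite double cover, with vertices $(x,0),(x,1)$ and an edge between $(x,0)$ and $(y,1)$ whenever $y\in\mathcal N(x)$. It inherits the parameters and the constraint. Updating all $(x,1)$ and then all $(x,0)$ performs two steps of parallel LBP, so (a) applies. ∎

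The second theorem concerns linear convergence and the backward pass. Let $F$ be either the sweep map or $f\circ f$. At a fixed point of $F$, write $B=D_RF$ and let $A$ be the derivative of $F$ with respect to the parameters $(\psi,p)$. The spectral radius is denoted by $\rho$.

**Theorem II.2.** *Assume (C1), (C2) or (C3).*

*(a) The map $F$ has a unique fixed point $R^*$, with $|F^n(R)-R^*|\le C\lambda^n|R-R^*|$ for some $C$, some $\lambda<1$ and all $R,n$, if and only if $\rho(B)<1$ at every fixed point of $F$.*

*(b) Let $F$ be the sweep map, let all degrees be at least two and let all $p_e$ be invertible. For almost every $\psi$, the iteration from almost every $R^0$ converges linearly to a fixed point with $\rho(B)<1$.*

*(c) Whenever the limit has $\rho(B)<1$, it is locally an analytic function of the parameters. Its derivative is $(I-B)^{-1}A=\sum_{k\ge0}B^kA$, and the derivatives of the iterates converge to it.*

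The derivative in (c) needs only the parameters and the limit. That part is classical [13], is the form used in [1], and is included for completeness. The invertibility in (b) holds for almost all weights of a hierarchical model, since $\det p_e$ is analytic in the weights and tends to 1 as they grow.

Part (a) is special to LBP. For a general smooth map, even a uniform bound $\rho(D_RF)\le\lambda<1$ at every point does not imply convergence [2, Sec. III-D]. In particular, Theorem II.1 of [1] must be read with one norm serving at all points, as it is in the applications there.

*Proof.* (a) Suppose that $\rho(B)<1$ at every fixed point. Each fixed point then has a neighbourhood on which $F$ contracts in a suitable norm, so its basin is open. By Theorem II.1 the basins partition the connected message space. Hence there is only one. The image of $F$ is bounded, so all orbits enter the contracting neighbourhood within a bounded number of steps. As $D_RF$ is bounded, the estimate follows. Conversely, differentiating the estimate at $R^*$ gives $\|B^n\|\le C\lambda^n$.

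(b) We exclude, in turn, the eigenvalue 1, other eigenvalues of modulus one, and larger eigenvalues.

Use $(R,H)$ as coordinates in place of $(R,\psi)$. With $H$ fixed, the derivative of (1) sends $v_{x\to y}$ to $-Kv_{x\to y}$ for a positive stochastic matrix $K$. This strictly contracts the norm $\max-\min$, so $f(R)-R$ is a submersion in $(R,\psi)$. Apply Sard's theorem to the projection of its zero set onto $\psi$. For almost every $\psi$, the matrix $I-D_Rf$, now with $\psi$ fixed, is invertible at every fixed point. The fixed points are then finite in number by compactness. Since a sweep overwrites each message once, $\ker(I-B)=\ker(I-D_Rf)=0$.

Next, let $V(R)$ be the value of $V_2$ for the initialisation $R$. By (5) and (6),
$$V(F(R))-V(R)\gtrsim|F^3(R)-F^2(R)|^2.$$
At a fixed point $\nabla\Phi=0$ and the charges attain their minimum, so $\nabla V=0$. The quadratic part $q$ of $V$ there satisfies
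$$q(Bv)-q(v)\gtrsim|B^2(B-I)v|^2.$$
Adding real and imaginary parts extends this to complex $v$, with $q$ Hermitian. If $Bv=\lambda v$, $v\ne0$ and $|\lambda|=1$, the left side vanishes. This forces $\lambda=1$, which has been excluded.

Lastly, we adapt the saddle-avoidance argument of [14]. On each edge, record the field $H_y-R_{x\to y}$ of the endpoint $y$ updated most recently. Between sweeps, $y$ is the later endpoint in the sweep order, and the records form an affine function $\Pi(R)$. It is onto because the $d\times d$ matrix $\mathbf 1\mathbf 1^{\mathsf T}-I$ is invertible for $d\ge2$.

An update transforms the records around a vertex first by the maps $h\mapsto\ln(p_ee^h)$, and then by an affine map with that same invertible matrix. The former are local diffeomorphisms modulo constants, because $p_e$ is invertible. Thus $F=\Xi\circ\Pi$ for a smooth map $\Xi$, and $\tilde F=\Pi\circ\Xi$ is a local diffeomorphism. At corresponding fixed points, the derivatives of $F$ and $\tilde F$ have the same non-zero eigenvalues.

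If $\rho(B)>1$, the stable manifold theorem [15] places all orbits of $\tilde F$ that stay near the fixed point in a submanifold of positive codimension. Preimages of null sets under $\tilde F$ and $\Pi$ are null, so the basin of this fixed point is null. By Theorem II.1, almost every orbit therefore converges to a fixed point with $\rho(B)<1$, and hence converges linearly.

(c) Choose a norm with $\|B\|<1$. For all nearby parameters, $F$ contracts a common ball around the limit, and the orbit enters this ball. The implicit function theorem gives analyticity and the derivative $M=(I-B)^{-1}A$. The derivatives $M_n$ of the iterates satisfy $M_{n+1}-M=(B+o(1))(M_n-M)+o(1)$, so $M_n\to M$. ∎

### A. Charges and constraints

We now construct the charges. Consider an update at $x$ in the second or a later sweep, and let $y_1,\dots,y_d$ be the neighbours of $x$. Write $b=b_x$ and $b_j=\pi^x_{xy_j}$ before the update, and $b^*$ for the new belief. By (2),
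$$b^*=\frac bZ\prod_j\frac{b_j}{b}\tag{7}$$
for a normaliser $Z$. The old and new exponentiated messages are positive combinations of the columns of $p_e$. Hence $\ln(b_j/b)$ has oscillation at most $\ln\Gamma_e$, where $e=\{x,y_j\}$. Define
$$\Lambda=D(b\|b^*),\qquad r_j=D(b\|b_j),\qquad a_j=D(b_j\|b^*).$$

The reparametrisation identity [16] reads
$$\prod_e\pi_e\prod_xb_x^{1-d_x}=e^{-\Phi}\prod_xe^{\psi_x}\prod_ep_e.$$
The update multiplies $\pi_{xy_j}$ by $b^*/b_j$, so by (7) it divides the left side by $Z$. Taking logarithms in (7) and averaging under $b$ then gives
$$\Phi^{\rm new}-\Phi^{\rm old}=\ln Z=\Lambda-\sum_jr_j.\tag{8}$$

Let $K_j$ be the conditional law, under $\pi_{xy_j}$, of the label at $y_j$ given the label at $x$. It has the same cross-ratios as $p_{xy_j}$ and is unchanged by the update. The endpoints of an edge are updated alternately, so $y_j$ was updated more recently than $x$, and $b_jK_j=b_{y_j}$. The contribution of this edge to $\operatorname{Res}$ is therefore $r_j$ before the update and
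$$r'_j=D(b_jK_j\|b^*K_j)$$
after it. The pair $(b_jK_j,b^*K_j)$ becomes the pair $(b,b_j)$ of this edge at the next update of $y_j$.

We need one estimate for edges and one for vertices. Write
$$\mathfrak d(P\|Q)=D(P\|Q)-\tfrac12\|P-Q\|_1^2\ge0$$
for the deficit in Pinsker's inequality. In both lemmas, $C$ is an absolute constant.

**Lemma II.3** (Appendix A). *Let $K$ be a positive stochastic matrix with cross-ratios at most $\Gamma$, and let $\theta=\tanh(\frac14\ln\Gamma)$. For positive probability vectors $P,Q$,*
$$D(PK\|QK)\le\theta^2D(P\|Q),\tag{9}$$
$$D(PK\|QK)\le\tfrac12\Gamma\theta^2\|P-Q\|_1^2.\tag{10}$$
*If $\theta\le1/2$, then also*
$$\mathfrak d(PK\|QK)+\theta^2\mathfrak d(P\|Q)\le C\left[\theta^2D(P\|Q)-D(PK\|QK)\right].\tag{11}$$

**Lemma II.4** (Appendices B and C). *Assume (7), with $d\le\Delta$, $|\ln(b_j/b)|\le\ln\Gamma$ and $\theta=\tanh(\frac14\ln\Gamma)$. If $\theta^2=1/(\Delta+4)$, there is $\gamma=\gamma(\Delta)<4$ such that*
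$$\sum_ja_j\le\Delta\Lambda+\gamma\sum_jr_j.\tag{12}$$
*For any $0<\theta\le1/2$ and $\Delta\ge2$,*
$$\sum_ja_j\le(\Delta-2)\Lambda+\sum_jr_j+C\sum_j\left[(\theta+\Delta^{-1})\,\mathfrak d(b_j\|b^*)+\theta^{-1}\mathfrak d(b\|b_j)\right].\tag{13}$$

Below, $c_j$ and $c'_j$ denote the old and new charges of the edge $\{x,y_j\}$.

*1) Constraint (C1).* Increase the upper bound $\theta$ to $(\Delta+4)^{-1/2}$, with $\Gamma$ increased accordingly, and set $c'_j=r'_j$. By (9), (12) and (8),
$$\sum_jc'_j\le\theta^2\Delta\ln Z+\theta^2(\Delta+\gamma)\sum_jc_j.$$
This is (4) with $\kappa=(\Delta+\gamma)/(\Delta+4)$. Each charge is at most $\ln\Gamma_e\le2W_e$.

*2) Constraint (C2).* Here the charge also keeps part of the slack in (9). Put $\epsilon'_j=\theta^2a_j-r'_j\ge0$ and $c'_j=r'_j+\frac23\epsilon'_j$. Let $\epsilon_j$ be the slack from the preceding update of the same edge. Applying (11) to that update and to the present one gives
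$$\mathfrak d(b\|b_j)\le C\epsilon_j,\qquad\theta^2\mathfrak d(b_j\|b^*)\le C\epsilon'_j.$$
Multiplying (13) by $\theta^2$, we obtain
$$\sum_j(r'_j+\epsilon'_j)\le\theta^2(\Delta-2)\Lambda+\theta^2\sum_jr_j+C^2(\theta+\Delta^{-1})\sum_j(\epsilon'_j+\epsilon_j).$$
Since $\theta<(\Delta-1)^{-1/2}$, we can choose $\Delta_0\ge5$ so that the last coefficient is at most $1/3$. By (8),
$$\sum_jc'_j\le\theta^2(\Delta-2)\ln Z+\theta^2(\Delta-1)\sum_jr_j+\tfrac13\sum_j\epsilon_j.$$
This is (4) with $\kappa=\max\{(\Delta-1)\theta^2,1/2\}$. Also $c'_j\le\theta^2a_j\le2\theta^2\sum_{k\ne j}W_{xy_k}$. The total charge is therefore at most $4\theta^2(\Delta-1)\sum_eW_e\le4\sum_eW_e$.

*3) Constraint (C3).* Write $\theta_j,\Gamma_j$ for the parameters of the $j$th edge, and put $\eta_j=\theta_j/(1-2\theta_j)$. Then $\eta_j\ge\theta_j\sqrt{\Gamma_j}$, because $\sqrt{\Gamma_j}=(1+\theta_j)/(1-\theta_j)$. Also $\sum_j\eta_j^2/(1-\eta_j)^2\le\kappa_0$, so $\eta_j<1/2$. By (10), the triangle inequality, Pinsker's inequality and Cauchy–Schwarz,
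$$r'_j\le\eta_j^2\left(\sqrt{r_j}+\sqrt\Lambda\right)^2\le\eta_jr_j+\frac{\eta_j^2}{1-\eta_j}\Lambda.$$
Set $c'_j=r'_j/(1-\eta_j)$. Then (8) gives
$$\sum_jc'_j\le\kappa_0\ln Z+\sum_j\left(\eta_j+\kappa_0(1-\eta_j)\right)c_j.$$
This is (4) with $\kappa=(1+\kappa_0)/2$. Each charge is at most $4W_e$.

In all three cases $c'_j$ is smooth, is at least $r'_j$, and vanishes at fixed points. This completes the proof of Theorem II.1.

### B. A unique fixed point for parallel updates

Let $J_{xy}=J_{yx}^{\mathsf T}$ be any matrix that differs from the entrywise logarithm of $p_{xy}$ by a function of the row plus a function of the column. Let $\mathcal J$ be the symmetric block matrix with these blocks on edges and zero blocks elsewhere.

**Corollary II.5.** *Suppose that $\theta\le1/10$ and*
$$\tfrac12\|\mathcal J\|_2+6\max_x\sum_{e\ni x}\theta_e^2<1.\tag{14}$$
*Then, for all biases and initial messages, parallel LBP converges linearly to a unique fixed point, to which Theorem II.2(c) applies.*

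*Proof.* The hypotheses imply (C3) and pass to the double cover. A fixed point $R$ of $f\circ f$ gives the LBP fixed point $(R,f(R))$ on the cover. The square of the parallel Jacobian there is block diagonal, with $D_R(f\circ f)$ as one block. By Theorem II.2(a), it is enough to prove $\rho(D_Rf)<1$ at every LBP fixed point of every model satisfying the hypotheses.

Suppose that $D_Rf\,v=\lambda v$ with $|\lambda|\ge1$. Represent $v_{y\to x}$ by a mean-zero element of $L^2(b_x)$, and put $\xi_x=\sum_yv_{y\to x}$. Then
$$\lambda v_{y\to x}=K_{xy}(\xi_y-v_{x\to y}),$$
where $K_{xy}$ is conditional expectation under $\pi_{xy}$ given the label at $x$. On mean-zero functions its norm is at most $\theta_e$, by (17) in Appendix A. Using both directions of the edge,
$$\|v_{x\to y}\|\le\frac{\theta_e(\|\xi_x\|+\theta_e\|\xi_y\|)}{1-\theta_e^2}.\tag{15}$$
Summing over ordered pairs of neighbours,
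$$\lambda\sum_x\|\xi_x\|^2=\sum_{(x,y)}\langle\xi_x,K_{xy}\xi_y\rangle-\sum_{(x,y)}\langle\xi_x,K_{xy}v_{x\to y}\rangle.$$
By (15), the last sum has modulus at most $\sum_x\|\xi_x\|^2\sum_{e\ni x}\theta_e^2/(1-\theta_e)$.

For the first sum, write $\pi_{xy}=(b_x\otimes b_y)e^g$. Then $|g|\le\ln\Gamma_e$, and $g$ equals $J_{xy}$ up to row and column terms. Put $\omega(t)=e^t-1-t$ and expand $e^g=1+g+\omega(g)$. Constants and row and column terms contribute nothing, so
$$\left|\langle\xi_x,K_{xy}\xi_y\rangle-(b_x\xi_x)^*J_{xy}(b_y\xi_y)\right|\le\tfrac12\omega(\ln\Gamma_e)\|\xi_x\|\|\xi_y\|.$$
The vector $b_x\xi_x$ sums to zero, which gives $\|b_x\xi_x\|_2^2\le\frac12\|b_x\xi_x\|_1^2\le\frac12\|\xi_x\|^2$. Finally, (20) in Appendix B shows that $\frac12\omega(\ln\Gamma_e)+\theta_e^2/(1-\theta_e)\le6\theta_e^2$ when $\theta_e\le1/10$. Thus (14) forces $\xi=0$, and (15) gives $v=0$. ∎

### C. Tightness of the threshold

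**Proposition II.6.** *If $(\Delta-1)\theta^2>1$, there is an attractive binary model with maximum degree $\Delta$ and strength $\theta$ for which both convergence statements of Theorem II.1 fail. They fail on a non-empty open set of biases and initial messages.*

*Proof.* Take the complete bipartite graph with two hubs and $\Delta$ middle vertices. Use labels $\pm1$, zero biases, and $p_e(s,s')\propto e^{Jss'}$ with $\tanh J=\theta$. When messages are written as half log-ratios, an edge applies $g(t)=\operatorname{artanh}(\theta\tanh t)$.

Sweep the middle vertices first. Start with all messages into one hub equal to $t$, and all messages into the other equal to $-t$. A sweep replaces $t$ by $-h(t)$, where $h(t)=g(g((\Delta-1)t))$.

The function $h$ is odd, increasing, bounded and strictly concave on $(0,\infty)$, with $h'(0)=(\Delta-1)\theta^2>1$. So it has a fixed point $t_*>0$ with $h'(t_*)<1$, and the sweeps alternate between $t_*$ and $-t_*$. Along this cycle, the Jacobian on the hub messages is non-negative with row sums $h'(t_*)$. The cycle is therefore attracting, and persists under small changes of the biases. Two parallel steps act on the hub messages exactly as one sweep does. ∎

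For $\Delta\ge\Delta_0$, the threshold for universal convergence is thus exactly $(\Delta-1)^{-1/2}$. For every $\Delta\ge3$ it lies between $(\Delta+4)^{-1/2}$ and $(\Delta-1)^{-1/2}$.

Multiple fixed points and period two cannot be excluded from Theorem II.1. Put the same interactions on a $\Delta$-regular bipartite graph with $(\Delta-1)\theta>1$. There is $t>0$ with $t=g((\Delta-1)t)$, so the constant messages $0$, $t$ and $-t$ are all fixed points. Messages equal to $t$ into one side and $-t$ into the other form a parallel orbit of period two.

## III. Admissible regularisation in common models

The table gives the limiting value of $W_e$ for the models of [1] at the degrees of the usual image lattices. By Proposition II.6, no convergence guarantee depending only on $\Delta$ and $\max_eW_e$ can exceed the last column.

| $\Delta$ | Baxter [1], multi-label | Mooij–Kappen [2] | (C1) | Upper limit |
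|---|---|---|---|---|
| 4 | 0.673 | 0.693 | 0.739 | 1.317 |
| 6 | 0.401 | 0.405 | 0.655 | 0.962 |
| 8 | 0.286 | 0.288 | 0.594 | 0.795 |
| 26 | 0.080 | 0.080 | 0.369 | 0.405 |

Constraint (C1) is strictly weaker than $(\Delta-1)\theta<1$ for every $\Delta\ge4$. For dense models with small individual strengths, (C3) essentially replaces the local test $\sum_{e\ni x}\theta_e<1$ by $\sum_{e\ni x}\theta_e^2<1$.

To illustrate Corollary II.5, properly colour the edges of a $\Delta$-regular bipartite graph with $\Delta$ labels. On each edge, regularise only the label of its colour, with weight $w$. That is, $p_e=e^{-w}$ when exactly one endpoint takes this label, and $p_e=1$ otherwise. This is a Potts model in the sense of [1].

Here $\theta=\tanh(w/2)$, and $\mathcal J$ can be taken to be $2w$ times a partial permutation matrix. For $w=(2\Delta)^{-1/2}$ and $\Delta\ge13$, we have $\theta\le1/10$, and the left side of (14) is at most $w+3/4<1$. The Mooij–Kappen spectral radius of the same model is $(\Delta-1)\theta\sim\sqrt{\Delta/8}$.

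## IV. Discussion

For LBP, the threshold for uniqueness and the threshold for convergence differ by a factor of order $\sqrt\Delta$. Between them, LBP behaves like an ascent method. It resembles mean-field iteration in this respect, where symmetric interactions are classically known to give parallel orbits of period at most two [17].

### A. Limitations

We have not computed $\Delta_0$. For small degrees the exact threshold remains open, and at $\Delta=3$ constraint (C1) does not improve on [2]. When several fixed points exist, the output can jump at the boundaries of their basins, and the linear rate in Theorem II.2(b) need not be uniform. None of the results bounds the error of the estimated marginals, and no learning experiments were run.

### B. Future work

The main remaining question is whether (C2) holds with $\Delta_0=3$. Hard constraints, such as the star-convexity priors raised in [1], correspond to $\theta_e=1$ and would need a different construction of the charges.

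## V. Conclusions

The Bethe functional, corrected by a charge on each edge, is a Lyapunov function for LBP well beyond the contractive regime. It yields locally verifiable constraints that guarantee convergence for all biases and generic differentiability in constant memory. For large degrees, the resulting threshold cannot be improved.

## Appendix A. Supplement for Equations (9)–(11)

Inequality (9) is of a familiar type. The underlying correlation bound for binary edges is [18, Lemma 3], the passage from $\chi^2$ to relative entropy goes back to [19], and [20] treats locally private channels. We give a direct proof that also yields the stability estimate (11). Throughout the appendices, $\lesssim$ hides absolute constants only.

*Correlation.* Let $(X,Y)$ have law $P(a)K(a,a')$, and let $\|\cdot\|$ be the $L^2$ norm. For a non-zero, mean-zero function $g$ of $Y$, put
$$\phi_a=\mathbf E[g\mid X=a],\qquad s_a^2=\operatorname{Var}(g\mid X=a)>0,\qquad k^2=\frac{\theta^2}{1-\theta^2}.$$
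Let $M_a$ be the conditional second-moment matrix of $(1,g)$. The cross-ratio bound gives $mM_{a'}\preceq M_a\preceq\Gamma mM_{a'}$ for some $m>0$. The two eigenvalues of $M_{a'}^{-1}M_a$ thus have ratio at most $\Gamma$, so its trace is at most $\Gamma^{1/2}+\Gamma^{-1/2}=2+4k^2$ times the square root of its determinant.

The trace is $[(\phi_a-\phi_{a'})^2+s_a^2+s_{a'}^2]/s_{a'}^2$ and the determinant is $s_a^2/s_{a'}^2$. Hence $s_a/s_{a'}\le\sqrt\Gamma$, and
$$(\phi_a-\phi_{a'})^2+(s_a-s_{a'})^2\le4k^2s_as_{a'}\le k^2(s_a+s_{a'})^2.\tag{16}$$
The intervals $[\phi_a-ks_a,\phi_a+ks_a]$ meet pairwise, so they have a common point $c$. Put $u_a=ks_a-|\phi_a-c|\in[0,ks_a]$. Since $\mathbf E\phi=0$ and $\|g\|^2=\mathbf Es^2+\mathbf E\phi^2$,
$$\mathcal S:=\frac{\theta^2\|g\|^2-\|\phi\|^2}{1-\theta^2}=c^2+\mathbf E\left[k^2s^2-(\phi-c)^2\right]\ge c^2+k\mathbf E[su]\ge c^2+\mathbf Eu^2.\tag{17}$$
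In particular, $\|\phi\|\le\theta\|g\|$. The same holds with $X$ and $Y$ exchanged, because the reverse kernel has the same cross-ratios.

*Stability.* Suppose that $\theta\le1/2$, so that $k\le1$ and $\max s\le3\min s$. We claim that
$$\operatorname{Var}|\phi|\lesssim\theta^2\|g\|^2-\|\phi\|^2.\tag{18}$$
Since $\big||\phi|-ks\big|\le|c|+u$, it is enough to prove $k^2\operatorname{Var}s\lesssim\mathcal S$. Let $\sigma=1$ where $\phi\ge c$ and $\sigma=-1$ elsewhere.

Suppose first that one sign has probability below $1/8$. Then $|\mathbf E[\sigma s]|\ge\frac12\min s$. Averaging $\phi-c=\sigma(ks-u)$ gives $\frac k2\min s\le|c|+\mathbf Eu\le2\sqrt{\mathcal S}$, which suffices.

Otherwise, take $a,a'$ of opposite signs. Then $|\phi_a-\phi_{a'}|=k(s_a+s_{a'})-u_a-u_{a'}$, so (16) gives
$$(s_a-s_{a'})^2\le2k(s_a+s_{a'})(u_a+u_{a'})\lesssim k(s_au_a+s_{a'}u_{a'}).$$
Average over independent $a,a'$ drawn from $P$ conditioned on the two signs. The left side becomes at least $\operatorname{Var}s$, and the right side is $\lesssim\mathcal S$ by (17). This proves (18).

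*Infinitesimal bounds.* For a non-zero vector $\delta$ summing to zero, put
$$I=\sum\frac{\delta^2}{P},\qquad I'=\sum\frac{(\delta K)^2}{PK},\qquad\tau=\|\delta\|_1,\qquad\tau'=\|\delta K\|_1.$$
Take $h=\delta/P$, $g=\mathbf E[h\mid Y]=\delta K/PK$ and $\phi=\mathbf E[g\mid X]$. The correlation bound gives $I'\le\theta^2I$.

By continuity, this inequality also holds with $P$ replaced by $\nu=|\delta|/\tau$, for which $I=\tau^2$. Any two rows of $K$ agree entrywise within a factor $\Gamma$, so $\nu K\le\Gamma PK$. Therefore $I'\le\Gamma\theta^2\tau^2$.

For $\theta\le1/2$, (18) applied to $h$, with $X$ and $Y$ exchanged, gives $I'-\tau'^2=\operatorname{Var}|g|\lesssim\theta^2I-I'$. Since $\mathbf E[\phi h]=I'$, we also have
$$\|\phi-\theta^2h\|^2+\left(\theta^2\|g\|^2-\|\phi\|^2\right)=\theta^2(\theta^2I-I').$$
Both terms on the left are non-negative. Applying (18) to $g$,
$$\theta^4(I-\tau^2)=\operatorname{Var}|\theta^2h|\le2\operatorname{Var}|\phi|+2\|\phi-\theta^2h\|^2\lesssim\theta^2(\theta^2I-I').$$
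Thus $(I'-\tau'^2)+\theta^2(I-\tau^2)\lesssim\theta^2I-I'$.

*Integration.* With $\delta=Q-P$,
$$D(P\|Q)=\int_0^1t\sum\frac{\delta^2}{P+t\delta}\,dt.$$
Apply the three infinitesimal bounds at $P+t\delta$ and integrate against $t\,dt$. This gives (9), (10) and (11). ∎

## Appendix B. Supplement for Equation (12)

Expectations are taken under $b$. Put
$$\ell_j=\ln\frac{b_j}b,\qquad S=\sum_j\ell_j,\qquad\ell=\ln\frac{b^*}b=S-\ln Z.$$
Let $\omega(t)=e^t-1-t$, $\varphi(t)=te^t-e^t+1$ and $\Omega=\sum_j\omega(\ell_j)$. Then $r_j=\mathbf E\omega(\ell_j)$ and $\Lambda=\mathbf E\omega(\ell)=-\mathbf E\ell$. Also
$$a_j=\Lambda+\mathbf E\varphi(\ell_j)-\mathbf E[(e^{\ell_j}-1)S].$$
The function $\sum_j(e^{\ell_j}-1)=S+\Omega$ has mean zero, and summing over $j$ gives
$$\sum_ja_j=d\Lambda+\sum_j\mathbf E\varphi(\ell_j)-\mathbf E[(S+\Omega)S].\tag{19}$$
Pointwise, $-(S+\Omega)S\le\Omega^2/4\le\frac\Delta4\omega(\ln\Gamma)\,\Omega$.

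For $t\le0$ we have $\varphi(t)\le\omega(t)$, because $(\varphi-\omega)'=\varphi\ge0$. For $t\ge0$ we have $\varphi(t)\le e^{t/3}\omega(t)$. Indeed, comparing Taylor coefficients reduces this to $4^n\ge(n-1)3^n+3n+1$ for $n\ge1$, which follows by induction from $(n-4)3^n+9n\ge0$. So (12) holds with
$$\gamma=\Gamma^{1/3}+\tfrac\Delta4\omega(\ln\Gamma).$$

Since $\sqrt\Gamma=(1+\theta)/(1-\theta)$ and $\ln\Gamma\ge4\theta$,
$$\Gamma^{1/3}\le1+\frac{4\theta}{3(1-\theta)},\qquad\omega(\ln\Gamma)\le\frac{4\theta^2(2-\theta)}{(1-\theta)^2}.\tag{20}$$
Substituting $\Delta\theta^2=1-4\theta^2$ gives
$$4-\gamma\ge\frac{3-19\theta+37\theta^2-12\theta^3}{3(1-\theta)^2}.$$
As $\theta<1/2$, the numerator is at least $3-19\theta+31\theta^2$. This quadratic has discriminant $-11$, so $\gamma<4$. ∎

## Appendix C. Supplement for Equation (13)

Keep the notation of Appendix B, and rewrite (19) as
$$\sum_ja_j=(d\Lambda-\operatorname{Var}\ell)+\sum_jr_j+\sum_j\mathbf E(\varphi-\omega)(\ell_j)-\sum_j\operatorname{Cov}(\ell,\omega(\ell_j)).\tag{21}$$
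We control the terms by Pinsker deficits. Note that $\omega(s+t)=e^s\omega(t)+\omega(s)+(e^s-1)t$ and $\omega(t)\gtrsim\min(t^2,|t|)$. Hence, for $|s|\lesssim1$ and all real $t$,
$$|st|+\omega(s+t)\lesssim s^2+\omega(t).\tag{22}$$

*Pairs with a small deficit.* For positive probability vectors $P,Q$, let $\tau=\|P-Q\|_1$. Let $\sigma=\pm1$ be the sign of $Q-P$, with ties broken arbitrarily. Put $m=\mathbf E_P\sigma$ and $\xi=\ln(Q/P)-\tau\sigma$. We claim that
$$\tau^4+\tau^2m^2+\mathbf E_P\omega(\xi)\lesssim\mathfrak d(P\|Q).\tag{23}$$
This is trivial if $P=Q$. Otherwise $\mathbf E_Q\sigma=m+\tau$, and data processing through $\sigma$ gives
$$D(P\|Q)\ge\int_0^1\frac{t\tau^2\,dt}{1-(m+t\tau)^2}\ge\frac{\tau^2}2+\tau^2\left(\frac{m^2}2+\frac{2m\tau}3+\frac{\tau^2}4\right).$$
The quadratic form in brackets is positive definite, which bounds the first two terms of (23). The third is then bounded using the identity
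$$\mathbf E_P\omega(\xi)=\mathfrak d(P\|Q)+\left(\cosh\tau-1-\tfrac12\tau^2\right)-(m+\tau)(\sinh\tau-\tau).$$

Now fix $j$, and write $\mathfrak d=\mathfrak d(b\|b_j)$ and $\mathfrak D=\mathfrak d+\mathfrak d(b_j\|b^*)$. Applying (23) to the two pairs gives decompositions
$$\ell_j=\tau\sigma+\xi_1,\qquad\ell-\ell_j=\tau'\sigma'+\xi_2.$$
The quantities $|\ell_j|$, $\tau$ and $|\xi_1|$ are all $\lesssim\theta$, so
$$\tau^4+\tau^2(\mathbf E\sigma)^2+\mathbf E\xi_1^2\lesssim\mathfrak d\lesssim1.\tag{24}$$
Put $U=\tau\sigma+\tau'\sigma'$, $\xi=\xi_1+\xi_2$ and $T=\tau+\tau'\le4$, so that $\ell=U+\xi$. We have $b\le9b_j$ and $|\mathbf E\sigma'-\mathbf E_{b_j}\sigma'|\le\tau$. Thus (22) and (23) give
$$T^4+\left(\tau|\mathbf E\sigma|+\tau'|\mathbf E\sigma'|\right)^2+\mathbf E\omega(\xi)\lesssim\mathfrak D.\tag{25}$$

*The variance term.* We show that
$$2\Lambda-\operatorname{Var}\ell\le C\mathfrak D.\tag{26}$$
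By (22), $\Lambda=\mathbf E\omega(U+\xi)\lesssim T^2+\mathfrak D$. This proves (26) if $\mathfrak D>1$, and gives $\Lambda^2\lesssim\mathfrak D$ otherwise.

In the latter case, put $\chi(t)=\omega(t)-t^2/2$. Then $2\Lambda-\operatorname{Var}\ell=2\mathbf E\chi(\ell)+\Lambda^2$, and
$$\chi(U+\xi)=\chi(U)+\omega(U)\xi+e^U\omega(\xi)-\tfrac12\xi^2\le\tfrac16U^3+C\left(T^4+\omega(\xi)\right).$$
Since $U^3=(\tau^2+3\tau'^2)\tau\sigma+(\tau'^2+3\tau^2)\tau'\sigma'$, (25) gives $|\mathbf EU^3|\lesssim T^2\sqrt{\mathfrak D}\lesssim\mathfrak D$. This proves (26).

*The asymmetry term.* On the range of $\ell_j$ we have $(\varphi-\omega)(t)=t^3/6+O(t^4)$. Moreover, $\ell_j^3=\tau^3\sigma+3\tau^2\xi_1+O(\xi_1^2)$ and $\ell_j^4\lesssim\tau^4+\xi_1^2$. By (24),
$$|\mathbf E(\varphi-\omega)(\ell_j)|\lesssim\mathfrak d.\tag{27}$$

*The covariance term.* Let $\zeta=\omega(\ell_j)-r_j$. From $|\omega(\ell_j)-\tau^2/2|\lesssim\tau^3+\tau|\xi_1|+\xi_1^2$ and (24),
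$$|\zeta|\lesssim\theta^2,\qquad\mathbf E|\zeta|\lesssim\mathfrak d^{3/4},\qquad\mathbf E\zeta^2\lesssim\theta^2\mathfrak d.$$
Therefore $|\mathbf E[U\zeta]|\lesssim\mathfrak D^{1/4}\mathfrak d^{3/4}\le\sqrt{\mathfrak D\mathfrak d}$. Applying (22) with $s=\zeta/\theta$ gives $|\mathbf E[\xi\zeta]|\lesssim\theta\mathfrak D$. Together,
$$|\operatorname{Cov}(\ell,\omega(\ell_j))|\lesssim\theta\mathfrak D+\theta^{-1}\mathfrak d.\tag{28}$$

*Summation.* Write $\mathfrak D_j$ for the value of $\mathfrak D$ at index $j$. If $d\le\Delta-2$, then $d\Lambda-\operatorname{Var}\ell\le(\Delta-2)\Lambda$. Otherwise $d\ge\Delta/2$, and averaging (26) over $j$ gives
$$d\Lambda-\operatorname{Var}\ell\le(\Delta-2)\Lambda+\frac{2C}\Delta\sum_j\mathfrak D_j.$$
Substituting this bound, (27) and (28) into (21) proves (13). ∎
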